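# Win under assumptions: The expressive power of repeated population games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated population game, an unknown number of players cooperate to reach a target. The winning region of the game collects the assumptions on the population size under which they can win. Bertrand, Bouyer, Lapointe and Mascle asked whether their semigroup method computes this region, and gave an example where it is not ω-regular. We determine how far the method and the example extend. First, we show that every winning region is effectively ωB-regular, so that inclusion and ω-regularity of winning regions are decidable. Then we construct, from any nondeterministic B-automaton, a game whose duration on a coded input is polynomially equivalent to the cost of that input. We conclude that, up to coding by finite-state transducers, winning regions are exactly the ωB-regular languages in the Borel class $\mathbf\Pi^0_3$.

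## 1 Introduction

**Population games.** Bertrand, Bouyer, Lapointe and Mascle [1, 2] introduced repeated games played by a population of unknown size $N$. A joint move is an infinite path in a finite automaton. The label of its $N$-th transition says whether $N$ players win, lose or play again. These games form a subclass of concurrent parameterized games [3]. The main result of [1] is that deciding whether one strategy wins for all $N$ is PSPACE-complete. The upper bound rests on a finite semigroup built from *frontiers*.

**Winning regions.** A population that cannot win for all sizes may still win once some sizes are ruled out. Such an assumption is an infinite binary word, and the assumptions that suffice form the *winning region*. The conclusion of [1] asks whether frontiers can be used to compute this region. It also exhibits an obstacle: a game that tests whether blocks of zeros have bounded length, so that its region is not ω-regular. We know of no earlier effective description of winning regions, and of no algorithm to compare them.

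**Automata with bounds.** Boundedness properties are the subject of nested distance desert automata [10], ωB-regular languages [6] and regular cost functions [7]. Such tools have been applied to the boundedness of monadic fixed points [4] and to the control of random populations [8]. These applications translate a problem into automata with counters, as does our upper bound. Our lower bound goes in the other direction. Unlike ω-regular languages, ωB-regular languages can be $\mathbf\Sigma^0_3$-complete [9]. This turns out to be the only obstruction to coding them in a game.

**Contributions.** Write $W(\mathcal A)$ for the winning region of the game given by a labelled automaton $\mathcal A$. A *coding* is a deterministic finite-state transducer that outputs a fixed number of bits per letter. All notions are defined in Section 2.

**Theorem 1.** *For $L\subseteq\Gamma^\omega$, the following are equivalent.*

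1. *$L=\theta^{-1}(W(\mathcal A))$ for some labelled automaton $\mathcal A$ and coding $\theta$.*
2. *$L$ is defined by a suffix condition.*
3. *$L$ is ωB-regular and belongs to $\mathbf\Pi^0_3$.*

*Moreover, an automaton witnessing that $W(\mathcal A)$ is ωB-regular can be computed from $\mathcal A$.*

The theorem has a quantitative counterpart. Let $\mathrm{rounds}_{\mathcal A}(w)$ be the least number of moves after which all sizes allowed by $w$ have won.

**Theorem 2.**

1. *For every B-automaton $\mathcal B$ there are a labelled automaton $\mathcal A$, a one-state coding $\theta$ and a polynomial $P$ such that, for every infinite word $w$,*
$$\mathrm{cost}_{\mathcal B}(w)\le P(\mathrm{rounds}_{\mathcal A}(\theta(w)))\quad\text{and}\quad \mathrm{rounds}_{\mathcal A}(\theta(w))\le P(\mathrm{cost}_{\mathcal B}(w)).$$
2. *For every $\mathcal A$ there is a B-automaton $\mathcal B$ such that $\mathrm{rounds}_{\mathcal A}$ and $\mathrm{cost}_{\mathcal B}$ are bounded on the same sets of words.*

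The first item is our main construction. Its difficulty is that a population cannot be made to commit to a nondeterministic guess. A move that is playable once stays playable, so the players can write several runs and combine their best parts. We show that $n+1$ layers of guesses defeat this, where $n$ is the number of states of $\mathcal B$.

**Corollary 3.** *Inclusion, equality and ω-regularity of winning regions are decidable. On the other hand, no fixed number of hierarchical counters suffices to recognise all winning regions.*

## 2 Population games under assumptions

### 2.1 Notations

Positions in a word start at 1. We write $w[i]$ for a letter, $w[i:j]$ for a factor, $w[:i]$ for a prefix and $w[i:]$ for a suffix. *Time* $t\in\mathbb N$ is the point just after $w[:t]$. The *reduction* $\langle s\rangle$ of a sequence $s$ keeps only the first occurrence of each element.

A set is in $\mathbf\Pi^0_3$ if it is a countable intersection of countable unions of closed sets. The complements of such sets form $\mathbf\Sigma^0_3$. A set that is $\mathbf\Sigma^0_3$-hard under continuous reductions is not in $\mathbf\Pi^0_3$ [11].

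### 2.2 Description of the setting

**Games.** We follow [1]. A *labelled automaton* $\mathcal A$ is a deterministic, possibly incomplete, finite automaton with initial state $q_{\rm init}$. Each transition is labelled ✓, − or ✗. A *move* is an infinite path from $q_{\rm init}$.

In a *wins word* $w\in\{0,1\}^\omega$, a 1 marks a population size that is excluded or has already won. A move is *playable* at $w$ if all its labels ✗ are at positions carrying 1. Playing it sets the positions labelled ✓ to 1. Playability is monotone: adding 1s to $w$ never forbids a move.

The region $W(\mathcal A)$ consists of the words from which some infinite sequence of successively playable moves eventually sets each position to 1. The value $\mathrm{rounds}_{\mathcal A}(w)$ is the least $k\ge1$ such that $k$ moves lead from $w$ to $1^\omega$, or $\infty$ if there is none.

**B-automata.** A *B-automaton* with $c\ge1$ counters is a nondeterministic finite automaton whose transitions carry priorities in $\{0,\dots,2c\}$. The *cost* of a finite or infinite run is the supremum, over odd $p$ and over factors with no priority above $p$, of the number of occurrences of $p$ in the factor. Thus priority $2i-1$ increments counter $i$, priority $2i$ resets it, and both reset the lower counters. Cost is subadditive under concatenation.

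For an infinite word $w$, let $\mathrm{cost}_{\mathcal B}(w)\in\mathbb N\cup\{\infty\}$ be the least cost of a run on $w$ from an initial state. Such a run is *accepting* if it has finite cost and sees the top priority $\top=2c$ infinitely often. The languages accepted in this way are the *ωB-regular* ones [6, Theorem 3.3].

These languages are effectively closed under union, intersection and letter-to-letter projection. Inclusion between them is decidable [6, Theorem 5.1, Corollary 3.4 and Fact 2.6].

**Remark 4.** Cut a run into finite non-empty blocks, and call *summary* the sequence of their maximal priorities. The blocks and the summary cost no more than the run. Conversely, if all blocks cost at most $k$ and the summary costs at most $k'$, then the run costs at most $k(k'+2)$. Indeed, a factor with no priority above an odd $p$ contains at most $k'$ full blocks in which $p$ occurs, and at most two partial blocks.

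**Codings.** A *coding* is a complete deterministic finite automaton over $\Gamma$ whose transitions output words of $\{0,1\}^m$, for a fixed $m\ge1$. It defines a continuous map $\theta:\Gamma^\omega\to\{0,1\}^\omega$.

Inverse images under codings preserve $\mathbf\Pi^0_3$. They also preserve ωB-regularity, with the same number of counters: simulate $m$ transitions at once, keep their maximal priority, and apply Remark 4.

**Definition 5.** A *suffix condition* is a finite family of pairs $(U_i,\mathcal B_i)$, where $U_i\subseteq\Gamma^*$ is regular and $\mathcal B_i$ is a B-automaton. It defines the set of $w\in\Gamma^\omega$ such that, for all $i$ and all $t\in\mathbb N$,
$$w[:t]\in U_i\ \Longrightarrow\ \mathrm{cost}_{\mathcal B_i}(w[t+1:])<\infty .$$

## 3 Playing under assumptions

### 3.1 Examples

**Example 6** (after [1, Section 6]). Allow the move labelled ✓✗✗✗…, and all moves that start with − and in which each ✓ is directly followed by ✗. Start from $01\,0^{n_1}1\,0^{n_2}1\cdots$. A move of the second kind removes at most one zero from each block, and can do so in all blocks at once. Position 1 can only be won after all the others. The word is therefore winning exactly when $(n_i)$ is bounded.

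The next example shows why this idea does not directly handle nondeterminism.

**Example 7.** Suppose that a one-counter automaton can cross the $i$-th block of its input in two ways. The main path has one increment and no reset. The detour starts with a reset and then makes $i$ increments. Every run has infinite cost.

Consider a game in which the population first writes runs on spare positions. It then marks the points that lead to a written reset, going back one increment per round. It wins by exhibiting a fully marked run.

The population wins this game by cheating. It writes both the run that takes no detour and the run that takes them all. Every point of the first run is then within one increment of a written reset.

The last example shows that the codings in Theorem 1 need memory.

**Example 8.** Let $L\subseteq\{a,b\}^\omega$ contain the words that start with $a$ or have infinitely many $a$. Suppose that $L=\theta^{-1}(W(\mathcal A))$ for a one-state coding with outputs of length $m$. Since $aw\in L$, monotonicity gives $1^m\theta(w)\in W(\mathcal A)$ for all $w$.

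Hence $bw\in L$ exactly when finitely many moves from $\theta(bw)$ can set the first $m$ positions to 1. For a fixed number of moves, this is a closed condition on $w$, by compactness. But having infinitely many $a$ is not a countable union of closed conditions.

### 3.2 Relationship with ωB-regular languages

**Lemma 9.** *A language defined by a suffix condition is in $\mathbf\Pi^0_3$ and is effectively ωB-regular.*

*Proof.* By König's lemma, the condition $\mathrm{cost}_{\mathcal B_i}(v)\le k$ is closed. This gives the first assertion.

Let $\mathcal B$ be the disjoint union of the $\mathcal B_i$, with $n$ states. Fix $w$. A *tail* is a finite-cost run of $\mathcal B$ on a suffix of $w$, from any state. Two tails *meet* when they are in the same state at the same time. A family of tails that pairwise meet finitely often has at most $n$ members. If it has maximal size, every tail meets one of its members infinitely often.

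So $w$ satisfies the suffix condition exactly when there are at most $n$ tails with the following property. Whenever $w[:t]\in U_i$, some finite run that starts at time $t$ in an initial state of $\mathcal B_i$ ends on one of these tails. This property of $w$ and the runs is definable in monadic second-order logic, hence ω-regular.

Finiteness of the cost of a given run is ωB-regular. Indeed, the highest priority $p$ that a finite-cost run sees infinitely often is even. An automaton guesses $p$ and a time after which nothing higher occurs, and then treats $p$ as $\top$. We conclude by the closure properties. ∎

The converse is proved in Appendix A.

**Lemma 10.** *Every ωB-regular language is defined by a suffix condition or is $\mathbf\Sigma^0_3$-hard.*

## 4 Computing winning regions

Fix a labelled automaton $\mathcal A$ with $n$ states. We refine the frontiers of [1] so as to keep track of the number of moves.

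### 4.1 Slices and frontiers

Let $\Lambda=\{0,1,?\}$. The new letter marks a position that must not be lost but need not be won.

A *slice* over a non-empty word $u\in\Lambda^+\cup\Lambda^\omega$ is a finite non-empty sequence of paths of length $|u|$, called *rows*, with the following properties.

- If $u[i]\neq1$, the first label other than − in column $i$, if any, is ✓.
- If $u[i]=0$, column $i$ contains a ✓.

Being a slice over $u$ depends only on the reduction of the sequence of rows. The *size* of a slice is its number of rows. It *starts from* the reduction of its sequence of first states.

If $u$ is finite, the slice *ends in* the reduction of its sequence of last states. Its *frontier* is the reduction of its sequence of pairs (first state, last state).

Let $\mathcal F$ be the set of non-empty repetition-free sequences of pairs of states. We write $h\in f\star g$ if some sequence of triples $(x_i,y_i,z_i)_i$ satisfies
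$$f=\langle(x_i,y_i)_i\rangle,\qquad g=\langle(y_i,z_i)_i\rangle,\qquad h=\langle(x_i,z_i)_i\rangle .$$
Extended to sets, $\star$ makes $2^{\mathcal F}$ a semigroup [1, Lemma 13]. For $a\in\Lambda$, let $\psi(a)$ be the set of frontiers of slices over $a$. A frontier is *diagonal* if all its pairs have the form $(q,q)$.

**Lemma 11.**

1. *A slice over a finite word $u_1\cdots u_m$ with frontier $h$ restricts to slices over the $u_i$, whose frontiers satisfy $h\in f_1\star\cdots\star f_m$.*
2. *Suppose $u,u'$ have slices of sizes $k,k'$ and frontiers $f,g$. For each $h\in f\star g$, the word $uu'$ has a slice with frontier $h$ and size at most $kk'$.*
3. *Suppose a slice over $u$ starts from $o$ and ends in $o'$, and a slice over a possibly infinite word $u'$ starts from $o'$. Then a slice over $uu'$ starts from $o$.*
4. *Suppose $u_1,\dots,u_m$ have slices of size at most $k$ with the same diagonal frontier $g$. Then $u_1\cdots u_m$ has a slice with frontier $g$ and size at most $n^2k$.*

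The first three items are variants of lemmas of [1]. The point of the fourth is that its bound does not depend on $m$. The proof is in Appendix B.

### 4.2 Stabilising the frontier semigroup

A *stabilisation semigroup* [7] is a finite ordered semigroup $S$ with a monotone map $\sharp$ from idempotents to idempotents. This map satisfies $e^\sharp\le e$ and $(e^\sharp)^\sharp=e^\sharp$, as well as $(ab)^\sharp=a(ba)^\sharp b$ whenever $ab$ and $ba$ are idempotent. The idea of stabilisation is due to Leung; see [7] for its history.

An *$N$-computation* for a word of $S^+$ is an ordered tree with values in $S$ whose leaves spell the word. Each internal node has one of three forms:

- two children of values $a,b$, and value $ab$;
- between 2 and $N$ children of one idempotent value $e$, and value $e$;
- more than $N$ children of one idempotent value $e$, and value $e^\sharp$.

**Theorem 12** (Colcombet [7, Theorem 3.3]). *For every $N$, every word of $S^+$ has an $N$-computation of depth at most $3|S|$.*

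For an idempotent $e\subseteq\mathcal F$, let $D(e)$ be its set of diagonal frontiers, and put
$$e^\sharp=e\star D(e)\star e .$$

**Lemma 13.** *$(2^{\mathcal F},\star,\subseteq,\sharp)$ is a stabilisation semigroup.*

The verification is in Appendix C.

A *derivation* of $h\in\mathcal F$ over $u\in\Lambda^+$ is an ordered tree labelled by frontiers, with root label $h$. It has $|u|$ leaves, and the $i$-th is labelled in $\psi(u[i])$. Each internal node has at least two children and is of one of two kinds.

- The label of a *product node* belongs to the product of the labels of its children.
- A *diagonal node* and its children all carry the same diagonal frontier.

The *width* is the largest number of children of a product node, or 1 if there is none. Put $H=6\cdot2^{|\mathcal F|}$.

**Lemma 14.** *If $u$ has a slice of size $k$ with frontier $h$, then $h$ has a derivation over $u$ of depth at most $H$ and width at most $n^k+2$. Conversely, a derivation of $h$ over $u$ of depth at most $H$ and width at most $k$ yields a slice with frontier $h$ and size at most $\gamma(k)$, where $\gamma$ depends only on $\mathcal A$.*

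*Proof.* Let $N=n^k+2$, and take an $N$-computation for $\psi(u[1])\cdots\psi(u[|u|])$ from Theorem 12.

We first show, bottom-up, that the value of each node contains the frontier of the corresponding part of the slice. For the first two forms of node, this is Lemma 11(1). Consider a node with more than $N$ children of value $e$. Two of the boundaries between its children carry the same $k$-tuple of states. They cut its part of the slice into three pieces with frontiers in $e$, and the middle one is diagonal. So the frontier is in $e^\sharp$.

Next, every element of the value of a subtree of depth $j$ has a derivation of depth at most $2j$ and width at most $N$. For the first two forms, use a product node. For the third, the element belongs to some $f\star g\star f'$ with $f,f'\in e$ and $g\in D(e)$. Derive $f$ on the first child, $f'$ on the last, and $g$ on all the others, which we group under a diagonal node.

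For the converse, a leaf has a slice whose size is at most the number of transitions of $\mathcal A$. By Lemma 11, a product node raises the size bound to at most its $k$-th power, and a diagonal node multiplies it by $n^2$. There are at most $H$ levels. ∎

For $w\in\Lambda^\omega$ and a sequence $o$ of distinct states, let $\mathrm{size}_o(w)$ be the least size of a slice over $w$ starting from $o$, or $\infty$.

**Proposition 15.** *One can construct a B-automaton $\mathcal B_o$ such that $\mathrm{size}_o$ and $\mathrm{cost}_{\mathcal B_o}$ are bounded on the same sets of words.*

*Proof.* We first build an automaton $\mathcal C$ on finite words. It guesses a derivation of depth at most $H$ whose root label has first components reducing to $o$. Its state describes the current branch: for each node, it records the kind, the label and the product of the labels of the completed children.

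Consider a transition from one leaf to the next, and let $j$ be the depth of their lowest common ancestor. The priority is $2(H-j)-1$ if this ancestor is a product node, and $2(H-j)$ otherwise. The first transition has priority 0. Distinct nodes at the same depth are separated by a higher priority, so an accepting run costs the width of its derivation minus one.

To obtain $\mathcal B_o$, delete the states that cannot reach a final state, then forget which states are final.

If $\mathrm{size}_o(w)\le k$, every prefix of $w$ has a run of cost at most $n^k+1$, by Lemma 14. By König's lemma, so does $w$.

Conversely, let $\mathrm{cost}_{\mathcal B_o}(w)\le k$, and let $s$ be the number of states of $\mathcal C$. The run on a prefix $u$ extends to an accepting run of $\mathcal C$ of cost at most $k+s$, on some word $uv$. Hence $uv$, and by restriction $u$, has a slice from $o$ of size at most $\gamma(k+s+1)$. König's lemma gives such a slice over $w$. ∎

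This proves Theorem 2(2), since $\mathrm{rounds}_{\mathcal A}=\mathrm{size}_{(q_{\rm init})}$ on $\{0,1\}^\omega$.

### 4.3 From slices to winning regions

**Proposition 16.** *One can compute a suffix condition that defines $W(\mathcal A)$.*

*Proof.* Let $v^?$ be $v$ with every 0 replaced by $?$. A word $w$ is winning exactly when, for every factorisation $w=uv$ with $u$ non-empty, some slice over $uv^?$ starts from $(q_{\rm init})$. In one direction, take a long enough prefix of a winning sequence of moves. In the other, play these slices one after another, using monotonicity.

Let $S(u)$ be the set of sequences in which a slice over $u$ starting from $(q_{\rm init})$ can end. By restriction and Lemma 11(3), the required slice exists exactly when $\mathrm{size}_o(v^?)<\infty$ for some $o\in S(u)$.

By Lemma 11(1,2), the frontiers of the slices over $u$ form the set $\psi(u[1])\star\cdots\star\psi(u[|u|])$. So each language $U_S=\{u\in\{0,1\}^+ : S(u)=S\}$ is effectively regular. Pair it with the disjoint union of the $\mathcal B_o$ for $o\in S$, reading 0 as $?$. ∎

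## 5 Simulating B-automata by populations

We now prove the lower bound. In this section, $Q$ is the state set of a B-automaton and $n=|Q|\ge1$.

### 5.1 Rules: an alternative view on moves

Let $C=\{c_1,\dots,c_m\}$ be a set of *tracks*. A *cell* is a pair $(c_i,t)$, where $t\in\mathbb N$ is its time. We identify it with position $tm+i$, so that a wins word is a set $X$ of cells.

A *rule* is a pair $(R,R')$ of sets of cells, its *premise* and its *conclusion*. It applies to $X$ if $R\subseteq X$, and produces $X\cup R'$. A rule can be read, time by time, as an infinite word over $2^C\times2^C$. A *rule system* is the set of rules spelled by the infinite paths from the initial state of a finite automaton. Finite unions of rule systems are rule systems.

**Lemma 17.** *For every rule system there is a labelled automaton in which a move leads from $X$ to $Y$ exactly when a rule does.*

*Proof.* Replace each transition reading $(R_t,R'_t)$ by a chain of $m$ transitions. Label the $i$-th one ✗ if $c_i\in R_t$, ✓ if $c_i\in R'_t\setminus R_t$, and − otherwise. Give all transitions distinct letters. ∎

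Our rules work on graphs of runs. A *vertex* is a pair $(q,t)\in Q\times\mathbb N$. An *edge* goes from some $(q,t)$ to some $(q',t+1)$. It is a *$p$-edge* if its priority is $p$.

A set of vertices is stored on one track per state. A set of edges is stored on one track per triple $(q,p,q')$, at the time of the source. We call these groups of tracks *registers*.

Let $E$ be a set of edges and $T$ a set of vertices. A path in $E$ is *complete* if it is infinite or ends in $T$. A single vertex of $T$ counts as a complete path. A *thread* of $(E,T)$ is a set of complete paths whose vertices occupy pairwise disjoint intervals of time. A thread has at most one vertex per time, so a finite automaton can guess it, and one rule can read or write all of it.

### 5.2 Layers of guesses

In Example 7, the first run was justified by a second run that was itself never checked. The next lemma shows that $n$ successive checks suffice.

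Let $p>0$ be even and $a\ge1$. Call a path *cheap* if all its priorities are below $p$ and its cost is at most $a$.

**Lemma 18.** *Let all edges of $E$ have priority at most $p$, and let $k\ge1$. Let $\Theta_0,\dots,\Theta_n$ be sets of at most $k$ threads of $(E,T)$, and let $E_j$ be the set of edges used in $\Theta_j$. Assume that, for each $j<n$, every vertex of a thread of $\Theta_{j+1}$ starts a cheap path in $E_j$ that is infinite, ends in $T$, or ends at the source of a $p$-edge of $E_j$.*

*Then every vertex of a thread of $\Theta_n$ starts a complete path of cost at most $Ka$, where $K=(12k)^n+1$.*

*Proof.* Suppose that the conclusion fails for a vertex $v_0$. We define a potential, and use it to find more than $n$ vertices at a single time.

**The potential.** A finite path in $E$ from $v_0$ is *admissible* if each of its maximal factors without $p$-edges is a concatenation of fewer than $K$ cheap paths. Such a path costs at most $Ka$.

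Let $d(v)$ be the least $\ell$ such that, on some admissible path to $v$, the longest suffix without $p$-edges is a concatenation of $\ell$ cheap paths. Put $d(v)=K$ if no admissible path reaches $v$. (A monotone score of runs is also used in [5], for a different purpose.) Then $d(v_0)=0$, and:

- (i) if a cheap path in $E$ leads from $v$ to $v'$, then $d(v')\le d(v)+1$;
- (ii) if a $p$-edge of $E$ leads from $v$ to $v'$ and $d(v)<K$, then $d(v')=0$.

In particular, $d$ grows by at most 1 along any edge of $E$. By the choice of $v_0$, we have $d=K$ on $T$. By König's lemma, we also have $d=K$ at all sufficiently late times.

For a thread $\tau$, let $d_\tau(t)$ be the potential of its vertex at time $t$, or $K$ if it has none. Its paths can only stop in $T$, so
$$d_\tau(t+1)\le d_\tau(t)+1\qquad\text{for all }t .$$

**Climbs.** Let $0\le b<b'<K$. A thread $\tau$ *climbs* $[b,b']$ during $I=[s,s']$ if $d_\tau(s)=b$, $d_\tau(s')=b'$ and $d_\tau(I)\subseteq[b,b']$. If $d_\tau$ passes from at most $b$ to at least $b'$, then $\tau$ climbs $[b,b']$ in between, by the displayed inequality.

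The *height* of the climb is $b'-b$. Its *load* is the maximum, over $t\in I$, of the number of vertices at time $t$ with potential in $[b,b']$. The load is between 1 and $n$.

**Claim.** *Let $h\ge1$. If a thread of $\Theta_{j+1}$ has a climb of height at least $12kh$, then a thread of $\Theta_j\cup\Theta_{j+1}$ has a climb of height $h$ and strictly smaller load.*

Let $\tau\in\Theta_{j+1}$ climb $[b,b']$ during $I$, and put $M=2k(h+2)$. Since $2M\le12kh$, the thread $\tau$ climbs $[b+M,b+2M]$ during some $J\subseteq I$. For $0\le i\le2k$, put $x_i=b+M+i(h+2)$, and let $s_i$ be the first time in $J$ at which $d_\tau=x_i$. These times increase with $i$.

For $i<2k$, put $J_i=[s_i,s_{i+1}]$. Let $\eta_i$ be the cheap path in $E_j$ that the hypothesis provides for the vertex of $\tau$ at time $s_i$. By (i), the potential along $\eta_i$ is at most $x_i+1<K$, so $\eta_i$ does not end in $T$. If it is finite, extend it by a $p$-edge of $E_j$. By (ii), it then ends at potential 0.

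*Case 1: some $\eta_i$ does not reach a potential at most $b$ during $J_i$.* Then $\eta_i$ is present throughout $J_i$, with potential in $[b+1,x_i+1]$. Within $J_i$, the thread $\tau$ climbs $[x_i+2,x_{i+1}]$, which has height $h$. At every time of this climb, the vertex of $\eta_i$ counts for the old load and not for the new one. So the load is smaller.

*Case 2: every $\eta_i$ reaches a potential at most $b$ during $J_i$.* For $\sigma\in\Theta_j$, let $g_\sigma$ be $d_\sigma$ clipped to $[b,b+M-1]$. It suffices to find $\sigma$ and $t<t'$ in $J$ with $g_\sigma(t')\ge g_\sigma(t)+h$. Indeed, $\sigma$ then has a climb of height $h$ inside $[b,b+M-1]$ during $J$. The vertex of $\tau$ counts for the old load and not for the new one.

Suppose there are no such $\sigma,t,t'$. Let $\delta_{\sigma,i}$ be the length of the interval $[\min g_\sigma(J_i),\max g_\sigma(J_i)]$. During $J_i$, the clipped potential along $\eta_i$ goes from $b+M-1$ to $b$. Each edge of $\eta_i$ belongs to a thread of $\Theta_j$, so these intervals cover the real interval $[b,b+M-1]$. Hence
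$$\sum_{\sigma\in\Theta_j}\delta_{\sigma,i}\ge M-1\qquad\text{for each }i<2k .$$

Let $\mu_\sigma(t)$ be the minimum of $g_\sigma$ on $[s_0,t]$. On $J_i$ we have $\mu_\sigma(s_{i+1})\le g_\sigma\le\mu_\sigma(s_i)+h$. Summing over $i$ gives
$$\sum_{i<2k}\delta_{\sigma,i}\le M-1+2kh\qquad\text{for each }\sigma\in\Theta_j .$$
Thus $2k(M-1)\le k(M-1+2kh)$, that is, $M-1\le2kh$. This contradicts the choice of $M$ and proves the claim.

**End of the proof.** On a thread of $\Theta_n$ through $v_0$, the potential passes from 0 to $K$. This gives a climb of height $(12k)^n$. Apply the claim $n$ times, with $h=(12k)^{n-1},\dots,12k,1$. This is possible because each application lowers the index of the family by at most one. We obtain a climb of load at most 0, a contradiction. ∎

### 5.3 Verifying runs of bounded cost

Write $E_{\le p}$ for the edges of $E$ of priority at most $p$.

**Lemma 19.** *For each priority $p$ there are a rule system $V_p$ and non-decreasing polynomials $\alpha_p,\beta_p\ge1$ as follows. The system has input registers $E,T$, which it never writes, an output register $O$ of vertices, and private registers.*

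- *(Soundness) Suppose that $O$ and the private registers start empty. After at most $k$ rules, each vertex of $O$ starts a complete path of $(E_{\le p},T)$ of cost at most $\alpha_p(k)$.*
- *(Completeness) Given a thread of $(E_{\le p},T)$ whose paths cost at most $k$, at most $\beta_p(k)$ rules suffice to put all its vertices in $O$.*
- *(Locality) Erasing all cells before a given time from an execution of $V_p$ yields an execution of $V_p$.*

Soundness also holds, for the current contents of $E$ and $T$, if other rules enlarge these registers during the execution. Indeed, premises are positive, so all additions can be moved to the start.

*Proof.* We use induction on $p$. Each instruction below chooses a thread, or a set of vertices with a justification for each. The premise of the resulting rule lists the cells that this choice requires.

The constraints on a choice relate only consecutive times, so each instruction defines a rule system. A choice remains valid when cut down to the times from $t$ on, and then requires no earlier cell. This gives locality.

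**Priority 0.** Choose a thread of $(E_{\le0},T)$ and add its vertices to $O$. Take $\alpha_0=\beta_0=1$.

**Odd $p$.** Use a private register $T'$ and a copy of $V_{p-1}$ with inputs $E,T'$ and output $O$. Add one instruction:

- Choose a set of vertices, each in $T$ or the source of a $p$-edge of $E$ leading into $O$. Add it to $T'$.

For soundness, put $a=\alpha_{p-1}(k)$. By induction on $i$, after $i$ uses of this instruction, the vertices of $T'$ start complete paths of cost at most $i(a+1)$. Until the next use, those of $O$ start complete paths of cost at most $i(a+1)+a$. Take $\alpha_p(k)=(k+1)(\alpha_{p-1}(k)+1)$.

For completeness, each path of the thread has at most $k$ edges of priority $p$. Delete them, and number the pieces of each path $0,1,\dots$ from last to first. For $i=0,\dots,k$, one rule adds to $T'$ the last vertices of all finite pieces numbered $i$. The pieces numbered $i$ now form a thread of $(E_{\le p-1},T')$, and $V_{p-1}$ adds their vertices to $O$. Take $\beta_p(k)=(k+1)(\beta_{p-1}(k)+1)$.

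**Even $p>0$.** For each $j<n$, use private registers $E_j,T_j,O_j$ and a separate copy of $V_{p-1}$ with inputs $E_j,T_j$ and output $O_j$. Add the following instructions.

- $(A_j)$, for $0\le j\le n$. Choose a thread of $(E_{\le p},T)$, with all its vertices in $O_{j-1}$ if $j>0$. If $j<n$, add its edges to $E_j$. If $j=n$, add its vertices to $O$.
- $(B_j)$, for $0\le j<n$. Choose a set of vertices, each in $T$ or the source of a $p$-edge of $E_j$. Add it to $T_j$.

For soundness, let $\Theta_j$ be the set of threads chosen by $(A_j)$. Soundness of the copies gives the hypothesis of Lemma 18 with $a=\alpha_{p-1}(k)$. Take $\alpha_p(k)=((12k)^n+1)\,\alpha_{p-1}(k)$.

For completeness, use the given thread in $(A_0),\dots,(A_n)$ in turn. After $(A_j)$ with $j<n$, consider the pieces obtained by deleting the $p$-edges of the thread. One use of $(B_j)$ makes them a thread of $((E_j)_{\le p-1},T_j)$. The $j$-th copy then puts their vertices in $O_j$, which enables $(A_{j+1})$. Take $\beta_p(k)=n(\beta_{p-1}(k)+2)+1$. ∎

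### 5.4 Proofs of the main results

*Proof of Theorem 2(1).* Use the registers of $V_\top$. The coding writes in $E$, at time $t$, the transitions of $\mathcal B$ on the letter $w[t+1]$. All other cells are 0. For each initial state $q$, add a rule with premise "$(q,0)\in O$" whose conclusion is the set of all cells. Apply Lemma 17.

Completeness gives $\mathrm{rounds}_{\mathcal A}(\theta(w))\le\beta_\top(\mathrm{cost}_{\mathcal B}(w))+1$. Conversely, only the added rules write $T$, so one of them is needed to reach $1^\omega$. Before its first use, $T$ is empty and complete paths are infinite. Soundness gives $\mathrm{cost}_{\mathcal B}(w)\le\alpha_\top(\mathrm{rounds}_{\mathcal A}(\theta(w)))$. ∎

*Proof of Theorem 1.* By Proposition 16 and Lemma 9, $W(\mathcal A)$ is in $\mathbf\Pi^0_3$ and is effectively ωB-regular. Both properties pass to inverse images under codings, so (1) implies (3). Lemma 10 shows that (3) implies (2).

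Now let $L$ be defined by a suffix condition $(U_i,\mathcal B_i)_i$. Take $V_\top$ for the disjoint union of the $\mathcal B_i$, and add one track $F_i$ for each $i$. The coding fills $E$ as above, and sets $(F_i,t)$ to 1 exactly when $w[:t]\notin U_i$. All other cells are 0.

Add rules that *clear* a time $t$. Their conclusion is the set of all cells at time $t$. Their premise consists of:

- all cells at times before $t$;
- for each $i$, either the cell $(F_i,t)$ or a cell "$(q,t)\in O$" with $q$ initial in $\mathcal B_i$.

An automaton spells these rules by guessing $t$. If it never makes the guess, it spells a rule with empty conclusion, which is harmless. Let $\mathcal A$ be given by Lemma 17.

If $w\in L$, clear the times $0,1,2,\dots$ in order. By completeness and monotonicity, each needs only finitely many preparatory rules. So $\theta(w)\in W(\mathcal A)$.

Conversely, take a winning sequence from $\theta(w)$ and a time $t$. Only a rule clearing $t$ writes $T$ at time $t$, so such a rule is used. Consider the execution before its first use. No later time has been cleared, since that requires those cells of $T$.

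Erase all cells before time $t$. The earlier clearing rules now have no effect. By locality, we obtain an execution of $V_\top$ in which $E$ holds the transitions on $w[t+1:]$, the register $T$ is empty, and the output and private registers start empty. By soundness, each $(q,t)\in O$ starts an infinite run of finite cost.

The cells $(F_i,t)$ still have their initial values. The premise of the clearing rule therefore yields the suffix condition at time $t$. Hence $w\in L$, and (2) implies (1). ∎

*Proof of Corollary 3.* Inclusion and equality are decidable by Theorem 1 and [6].

For ω-regularity we use a standard argument (compare [13]). Let $W$ be accepted by a B-automaton, and let $W'\supseteq W$ be the ω-regular language obtained by dropping the requirement of finite cost. An ultimately periodic word of $W'$ has an ultimately periodic run that sees $\top$ infinitely often, and this run has finite cost. So $W$ and $W'$ have the same ultimately periodic words. Hence $W$ is ω-regular exactly when $W'\subseteq W$, which is decidable.

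For the last assertion, let $L_c$ be the set of sequences of finite cost over $\{1,\dots,2c\}$. It is defined by a suffix condition with $U=\{\varepsilon\}$, so $L_c=\theta^{-1}(W(\mathcal A))$ for some $\mathcal A$ and $\theta$. Inverse codings preserve the number of counters. It thus suffices to show that any automaton accepting $L_c$ uses a priority at least $2c$. We use pumping; compare the hierarchy on finite words in [10].

Let the automaton have $s$ states. Put $u_{0,N}=\varepsilon$ and
$$u_{i,N}=\big((u_{i-1,N}\cdot(2i-1))^{s}\cdot(2i)\big)^{N}.$$
The word $u_{c,1}u_{c,2}\cdots$ has cost $s$, so it has an accepting run, of some cost $k$. In each displayed factor $(u_{i-1,N}\cdot(2i-1))^s$, choose a loop of this run made of whole periods.

Only finitely many of these loops have even maximal priority. Otherwise, pick infinitely many disjoint ones and repeat the $j$-th one $j$ times. A repeated loop costs at most $2k$ and keeps its maximal priority, so the new run is accepting by Remark 4. But the new word has infinite cost.

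Choose $N>k$ such that all chosen loops in $u_{c,N}$ have odd maximal priority. By induction on $i\ge1$, the run sees a priority at least $2i$ on each copy of $u_{i,N}$. Indeed, that copy contains $N$ disjoint loops of maximal priority at least $2i-1$. Without a higher priority, the run would cost at least $N>k$. ∎

## 6 Conclusion and discussion

The frontier semigroup of [1], equipped with a stabilisation, does compute winning regions. Up to finite-state coding, the resulting description cannot be narrowed, since every ωB-regular language in $\mathbf\Pi^0_3$ occurs. In contrast, no game and coding can test whether the block lengths of $a^{n_0}ba^{n_1}b\cdots$ satisfy $\liminf n_i<\infty$. This property is ωB-regular but $\mathbf\Sigma^0_3$-complete.

Two questions remain. First, we do not obtain a polynomial-space algorithm for comparing regions. Equality is PSPACE-hard by [1], because $0^\omega\in W(\mathcal A)$ exactly when $W(\mathcal A)=\{0,1\}^\omega$, and we leave its exact complexity open. Second, Theorem 1 does not say which subsets of $\{0,1\}^\omega$ are themselves winning regions, without any coding.

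## A Proof of Lemma 10

Let $\mathcal B$ accept $L$. We define a language $L^+\supseteq L$ by a suffix condition, and show that $L$ is $\mathbf\Sigma^0_3$-hard if the inclusion is strict.

The *profile* of a non-empty finite run is the triple of its first state, maximal priority and last state. Let $\varphi(v)$ be the set of profiles of runs on $v$. This is a morphism from $\Gamma^+$ onto a finite semigroup.

For an idempotent $e$, put $X_e=\varphi^{-1}(e)$. Write $q\to_e r$ if $e$ contains a profile from $q$ to $r$; this relation is transitive. Let $R(u,e)$ be the set of states reachable from an initial state by reading $uv$ with $v\in X_e$. It does not depend on the choice of $v$.

**The suffix condition.** Call a language *basic* if it equals $\{v:\mathrm{cost}_{\mathcal C}(v)<\infty\}$ for a B-automaton $\mathcal C$. Basic languages are closed under finite union. We need two kinds.

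First, the complement of $X_e^\omega$ is basic. We recall the classical argument [12]. Let $P_e$ consist of the words of $X_e$ with no proper prefix in $X_e$. A word of $X_e^\omega$ has infinitely many prefixes in $X_eP_e$.

Conversely, suppose a word has infinitely many prefixes $x_ip_i$ with $x_i\in X_e$ and $p_i\in P_e$. Since $P_e$ is prefix-free, the $x_i$ are distinct, and we may assume that $x_{i+1}=x_ip_iy_i$. As $\varphi(p_i)=\varphi(x_ip_i)$, we get $\varphi(p_iy_i)=\varphi(x_{i+1})=e$. So the word is in $X_e^\omega$. It remains to take a complete deterministic automaton for $X_eP_e$, with priority 1 on transitions into final states and 0 elsewhere.

Second, for a state $q$, let $K_{e,q}$ consist of the words $v$ having a finite-cost run from $q$ with the following property. If its state at a time $t\ge1$ is reachable from a state $r$ by reading $v[:t]$, then $r\to_e q$. This language is basic, by a product of $\mathcal B$ with a subset construction.

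For every idempotent $e$ and set of states $S$, pair the regular language $\{u:R(u,e)=S\}$ with the basic language
$$(\Gamma^\omega\setminus X_e^\omega)\ \cup\bigcup_{q\in S,\ (q,\top,q)\in e}K_{e,q}.$$
Let $L^+$ be the language defined by this suffix condition.

**The inclusion $L\subseteq L^+$.** Take an accepting run on $uv_1v_2\cdots$, where all $v_i\in X_e$. Some state $q$ occurs after infinitely many $v_i$. Then $q\in R(u,e)$ and $(q,\top,q)\in e$.

On $v_1v_2\cdots$, start in $q$, return to $q$ at one of these occurrences, and then follow the accepting run. This run has finite cost. If a run from $r$ meets it, we can continue to a later occurrence of $q$, so $r\to_e q$. Thus $v_1v_2\cdots\in K_{e,q}$.

**A homogeneous factorisation.** Let $w\in L^+\setminus L$. Ramsey's theorem gives times $t_0<t_1<\cdots$ and an idempotent $e$ with $w[t_i+1:t_j]\in X_e$ for all $i<j$. Since $w\in L^+$, there are a state $q\in R(w[:t_0],e)$ with $(q,\top,q)\in e$, and a run $\rho$ witnessing $w[t_0+1:]\in K_{e,q}$.

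Let $\rho$ be in state $r$ at infinitely many $t_i$ with $i\ge1$. Then $q\to_e r$ and $r\to_e r$. By the definition of $K_{e,q}$, the latter implies $r\to_e q$. Hence $(r,\top,r)\in e$. Moreover, $r$ is reachable from an initial state at each of these times.

Keep only these times, and renumber them. Thin them out so that the maximal priority of $\rho$ between any two is the highest priority that it sees infinitely often. This priority is even.

For $\pi\in e$, let $c_\pi(i,j)$ be the least cost of a run with profile $\pi$ on $w[t_i+1:t_j]$. After further thinning, each $\pi$ is of one of two kinds:

- *tame*, meaning that $c_\pi$ is bounded;
- *wild*, meaning that $c_\pi(i,j)\ge i$ for all $i<j$.

Indeed, if no infinite subsequence makes $\pi$ tame, Ramsey's theorem gives nested infinite subsequences on which $c_\pi\ge0,1,2,\dots$. A diagonal subsequence makes $\pi$ wild. Both properties survive thinning, so the profiles can be treated in turn.

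**The reduction.** Put $u=w[:t_0]$ and $v_i=w[t_i+1:t_{i+1}]$. Map $x\in\mathbb N^\omega$ continuously to $w_x=uv_{x_0}v_{x_1}\cdots$.

Suppose that a value $i$ occurs infinitely often in $x$. Reach $r$ on $u$. On every copy of $v_i$, use one fixed run with profile $(r,\top,r)$. On the other blocks, use the corresponding segment of $\rho$. These blocks have bounded cost and even maximal priorities, so $w_x\in L$ by Remark 4.

Suppose instead that $x_j\to\infty$ and that $w_x$ has an accepting run. Let $\pi_j$ be its profile on the block $v_{x_j}$. The cost is finite, so all but finitely many $\pi_j$ are tame. Keep this run on $u$, and continue on each $v_j$ with a cheapest run of profile $\pi_j$. The blocks have bounded cost and the summary is unchanged. By Remark 4, this is an accepting run on $w$, a contradiction.

So $w_x\in L$ exactly when $x_j$ does not tend to infinity. This subset of $\mathbb N^\omega$ is $\mathbf\Sigma^0_3$-complete [11, Section 23.A]. ∎

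## B Proof of Lemma 11

**Item 1.** The conditions on a slice concern one column at a time. For two factors, the triples of states at the three boundaries witness the product. The general case follows by induction.

**Item 2.** Let $s,s'$ be the slices, and let the triples $\tau_1,\dots,\tau_r$ witness $h\in f\star g$. The *colour* of a row is its pair of endpoints. The left and right colours of a triple $(x,y,z)$ are $(x,y)$ and $(y,z)$.

Let $s_j$ be the longest prefix of $s$ that uses only left colours of $\tau_1,\dots,\tau_j$. Let $\pi_j$ be the first row of $s$ with the left colour of $\tau_j$. Colours first appear in the same order in $s$ and in the triples, so $\pi_j$ lies in $s_{j-1}$ or directly follows it. Define $s'_j$ and $\pi'_j$ symmetrically.

We build a list in stages $j=1,\dots,r$.

1. Append the row $\pi_j\pi'_j$.
2. Go through the rows $\pi$ of $s_j$ in order. Each has the left colour of some $\tau_i$ with $i\le j$. Append $\pi\pi'_i$.
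3. Do the symmetric operation for the rows of $s'_j$.

By induction, after stage $j$ the left halves reduce to $\langle s_j\rangle$, the right halves reduce to $\langle s'_j\rangle$, and the triples of boundary states reduce to $\langle\tau_1,\dots,\tau_j\rangle$. The final list is therefore a slice over $uu'$ with frontier $h$. Removing repetitions leaves at most $kk'$ rows.

**Item 3.** Use the same construction, with the state at the common boundary as the colour of a row. Take for $\tau_1,\dots,\tau_r$ the states of $o'$, each serving as its own left and right colour.

**Item 4.** Let $g=(q_1,q_1),\dots,(q_r,q_r)$, and consider the sequence
$$z=(q_1)^k(q_1q_2)^k\cdots(q_1\cdots q_r)^k,$$
of length at most $n^2k$. We pad each slice so that its sequence of first states becomes $z$.

Take the rows from the first one starting in $q_j$ up to, but excluding, the first one starting in $q_{j+1}$. For $j=r$, go to the end. There are at most $k$ such rows, and they start in $\{q_1,\dots,q_j\}$. Put the $i$-th of them in the matching slot of the $i$-th copy of $q_1\cdots q_j$.

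The first slot for each state is now occupied. Fill every empty slot by repeating an earlier row with the appropriate state. This does not change the reduction of the slice.

Since $g$ is diagonal, each padded slice also has $z$ as its sequence of last states. Concatenating the padded slices row by row gives the result. ∎

## C Proof of Lemma 13

We omit $\star$. The product and $\sharp$ are monotone for inclusion, and $e^\sharp\subseteq e^3=e$.

Put $D=D(e)$. A diagonal frontier $g$ satisfies $g\in gg$, so $D\subseteq DDD$. This gives $D\subseteq DeD$ and $D\subseteq eDe$. From the first inclusion,
$$eDe\subseteq eDeDe\subseteq eDe ,$$
so $e^\sharp$ is idempotent. From the second, $D(e^\sharp)=D$, and hence $(e^\sharp)^\sharp=eDeDeDe=e^\sharp$.

Finally, let $ab$ and $ba$ be idempotent, and let $g\in D(ab)$. Then $g\in ff'$ for some $f\in a$ and $f'\in b$, with witnessing triples of the form $(x_i,y_i,x_i)$. The triples $(y_i,x_i,y_i)$ show that $g'=\langle(y_i,y_i)_i\rangle$ belongs to $D(ba)$. The triples $(x_i,y_i,y_i)$ show that $f\in fg'$. Thus $D(ab)\subseteq aD(ba)b$, and
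$$(ab)^\sharp\subseteq ab\,aD(ba)b\,ab=a(ba)^\sharp b .$$
Exchanging $a$ and $b$ gives $(ba)^\sharp\subseteq b(ab)^\sharp a$. Therefore $a(ba)^\sharp b\subseteq ab(ab)^\sharp ab=(ab)^\sharp$, which proves equality. ∎
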